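\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Reg}{\mathrm{Regret}(T)}
\newcommand{\Lip}{\ell_{\mathrm{Lip}}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Regret Bound for Variance-Aware\\ Linear UCB with Deep Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural upper confidence bound (UCB) algorithms are usually analyzed by linearizing a wide network along its training trajectory. In this way, Bui, Mallada, and Liu bound the regret of the oracle Neural-$\sigma^2$-LinUCB algorithm by a variance-dependent term plus a neural tangent kernel term of order $\Lip m^{-1/6}$, where $m$ is the width and $\Lip$ is a stability constant of the network gradient. We give a self-contained proof of about one page, using the Cauchy--Schwarz and Chebyshev inequalities. It needs a smaller width and improves $m^{-1/6}$ to $m^{-1/2}$. It also shows that the bound does not imply sublinear regret: $\Lip\ge\sqrt m/3$ with high probability, and the algorithm as specified never leaves its initialization. We therefore give a second short proof that covers every training rule with bounded features, once the horizon exceeds an explicit threshold. When those features approximate the reward well, it yields regret $\tilde{\mathcal O}\big(R\sqrt{dT}+d\sqrt{\sum_t\sigma_t^2}\big)$.
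\end{abstract}

\section{Introduction}
In a contextual bandit, a learner repeatedly sees one context vector for each of $K$ arms, plays an arm, and receives a noisy reward. Its regret measures the mean reward lost by not playing the best arm in every round.

To handle non-linear rewards, NeuralUCB \citep{zhou2020} explores over all the weights of a neural network, while Neural-LinUCB \citep{xu2022} explores only over the last layer. \citet{bui2025} combine the latter with the weighted ridge regression of \citet{zhou2021}, which uses a bound $\sigma_t^2$ on the noise variance in round $t$. Their main result (their Thm.~4.5) bounds the regret of the resulting oracle algorithm, Neural-$\sigma^2$-LinUCB.

Their proof, the only one we know, rests on several substantial results. It represents the reward through the neural tangent kernel (NTK), controls the gradient descent trajectory, linearizes the network near its initialization, and applies a Bernstein inequality for vector-valued martingales.

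We show that none of these is needed. The bound contains the norm $\|\br-\tilde\br\|_{\bH^{-1}}$, where $\br$ lists the mean rewards, $\tilde\br$ lists the algorithm's own predictions, and $\bH$ is the NTK matrix. There are two key ideas. (1) By Cauchy--Schwarz, this norm already controls every prediction error. (2) Its coefficient in the bound is large, because the first-layer gradient has rank one, and this forces $\Lip\ge\sqrt m/3$. What remains is to bound regret by prediction error, which is elementary.

\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
 & \citet{bui2025} & Thm.~\ref{thm:main}\\
\midrule
NTK representation and linearization & used & not used\\
Gradient descent trajectory estimates & used & not used\\
Vector martingale inequality & used & not used\\
Width $m$ at least & $\delta^{-6}H^{18}L^{16}\log^3(TK)$ & $1300L^3/\delta$\\
Coefficient of $\Lip T\|\br-\tilde\br\|_{\bH^{-1}}$ & $\tilde{\mathcal O}(L^3d^{5/2}m^{-1/6})$ & $3L^{1/2}m^{-1/2}$\\
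\bottomrule
\end{tabular}
\caption{Ingredients and conclusions of the two proofs.}
\label{tab:compare}
\end{table}

Tab.~\ref{tab:compare} compares the proofs. Our contributions are the following.
\begin{itemize}
\item We prove the regret bound of \citet{bui2025} from first principles, in a sharper form (Thm.~\ref{thm:main}). The whole proof is Apd.~\ref{apd:main}. Their statement needs two small conventions, and we show that it fails without them (Rem.~\ref{rem:conventions}).
\item We determine what the bound says. Its second term grows with the width, and with the initialization used in its original proof the network never trains (Rem.~\ref{rem:meaning}).
\item We show that the method does not depend on this degeneracy. For long enough horizons, the same bound holds for every training rule with bounded features, and accurate features give the variance-aware rate (Thm.~\ref{thm:any} and Cor.~\ref{cor:any}).
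\end{itemize}

\section{Background}
\textbf{Notation.} We write $[k]=\{1,\dots,k\}$ and $\|x\|_A=\sqrt{x^\top Ax}$. The norm $\|\cdot\|_2$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural, and $\tilde{\mathcal O}$ hides logarithmic factors.

\subsection{Problem setting}
Fix contexts $x_{t,k}\in\R^d$ for $t\in[T]$ and $k\in[K]$. We take $K\ge2$, since there is no regret with one arm. In round $t$ the learner plays $a_t$ and observes $r_t=h(x_{t,a_t})+\xi_t$, where the unknown function $h$ takes values in $[0,1]$. The noise satisfies
\begin{equation}\label{eq:noise}
|\xi_t|\le R,\qquad \E_t[\xi_t]=0,\qquad \E_t[\xi_t^2]\le\sigma_t^2\le R^2,
\end{equation}
where $\E_t$ conditions on everything determined before $r_t$ is revealed, including $a_t$ and $\sigma_t$. With $a_t^*$ an optimal arm, let
\[
\Delta_t=h(x_{t,a_t^*})-h(x_{t,a_t})\in[0,1],\qquad \Reg=\sum_{t=1}^T\Delta_t .
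\]
\citet{bui2025} define regret as the expectation of this sum, and their proof bounds the sum itself. Thm.~\ref{thm:main} covers both.

\subsection{Deep representation}
The feature map is a ReLU network of depth $L\ge2$ and even width $m$,
\[
\phi(x;w)=\sqrt m\,g\big(W_L\,g(W_{L-1}\cdots g(W_1x))\big)\in\R^d,\qquad g(u)=\max\{u,0\}.
\]
Here $W_1\in\R^{m\times d}$, $W_L\in\R^{d\times m}$, the other matrices are $m\times m$, and $w$ collects all their entries. Gradients are computed by the chain rule with $g'(u)=\mathbf 1\{u\ge0\}$.

\citet{bui2025} do not write out the law of the initial weights $w_0$. Their proof uses $\phi(x;w_0)=0$ and imports the lemmas of \citet{xu2022}, which are stated for the initialization
\begin{equation}\label{eq:init}
W_l=\begin{pmatrix}U_l&0\\0&U_l\end{pmatrix}\quad(l<L),\qquad W_L=\begin{pmatrix}U_L&-U_L\end{pmatrix}.
\end{equation}
The entries of $U_1,\dots,U_L$ are independent centered Gaussians, of variance $4/m$ for $l<L$ and $2/m$ for $l=L$. We use this initialization.

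\section{Neural Variance-Aware Linear UCB Algorithm}\label{sec:alg}
The oracle algorithm of \citet{bui2025} is told $\sigma_t$ and sets $\bar\sigma_t=\max\{\sigma_t,R/\sqrt d\}$. It starts from $A_0=\lambda I$, $b_0=0$, a Gaussian vector $\theta_0$, and $w_0$. Writing $\phi_{t,k}=\phi(x_{t,k};w_{t-1})$, round $t$ has three steps.
\begin{enumerate}
\item \emph{Selection.} Play an arm $a_t$ that maximizes $\theta_{t-1}^\top\phi_{t,k}+\alpha_t\|\phi_{t,k}\|_{A_{t-1}^{-1}}$ over $k\in[K]$.
\item \emph{Regression.} Set
\[
A_t=A_{t-1}+\frac{\phi_{t,a_t}\phi_{t,a_t}^\top}{\bar\sigma_t^2},\qquad
b_t=b_{t-1}+\frac{r_t\,\phi_{t,a_t}}{\bar\sigma_t^2},\qquad \theta_t=A_t^{-1}b_t .
\]
\item \emph{Training.} If the epoch length $H$ divides $t$, obtain $w_t$ from the current weights by $n$ gradient steps on the loss $\sum_{i\le t}(\theta_t^\top\phi(x_{i,a_i};w)-r_i)^2$. Otherwise set $w_t=w_{t-1}$.
\end{enumerate}
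Let $M$ bound the norm of a reference output layer $\theta^*\in\R^d$, let $\delta\in(0,1)$, and put $\iota_t=\log(4t^2/\delta)$. The exploration rate is
\begin{equation}\label{eq:alpha}
\alpha_t=8\sqrt{d\,\iota_t\log\Big(1+\frac{t\log(HK)}{\lambda\bar\sigma_t^2}\Big)}+\frac{4R\,\iota_t}{\bar\sigma_t}+\sqrt\lambda\,M .
\end{equation}

\section{Theoretical analysis}\label{sec:theory}
We keep the hypotheses of \citet{bui2025}. As in their Rem.~4.1, each context has the form $x=\frac12(y,1,y,1)$ for a unit vector $y$. Thus $d\ge4$, each context is a unit vector with two equal halves, and any two contexts have a nonnegative inner product.

\begin{assumption}\label{asm:lip}
The number $\Lip>0$ satisfies $\big\|\frac{\partial\phi}{\partial w}(x;w_0)-\frac{\partial\phi}{\partial w}(x';w_0)\big\|_2\le\Lip\|x-x'\|_2$ for any two of the $TK$ contexts.
\end{assumption}

\begin{definition}[NTK matrix, \citealp{jacot2018}]\label{def:ntk}
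Start from $\Sigma^{(0)}(x,x')=\tilde\Sigma^{(0)}(x,x')=x^\top x'$. For $l\in[L]$, let $(u,v)$ be a centered Gaussian pair whose covariance is the Gram matrix of $x,x'$ under $\Sigma^{(l-1)}$, and set
\begin{align*}
\Sigma^{(l)}(x,x')&=2\E[g(u)g(v)],\\
\tilde\Sigma^{(l)}(x,x')&=2\tilde\Sigma^{(l-1)}(x,x')\,\E[g'(u)g'(v)]+\Sigma^{(l)}(x,x').
\end{align*}
Then $\bH$ is the Gram matrix of the $TK$ contexts under $\frac12(\tilde\Sigma^{(L)}+\Sigma^{(L)})$.
\end{definition}

\begin{assumption}\label{asm:ntk}
$\bH\succ0$.
\end{assumption}

Define $\br,\tilde\br\in\R^{TK}$ by $\br_{t,k}=h(x_{t,k})$ and $\tilde\br_{t,k}=\theta_{t-1}^\top\phi_{t,k}$. Let $G\ge1$ be a norm bound with $\lambda\ge G^2$, and set
\begin{align*}
\Gamma&=\alpha_T\sqrt{\Big(TR^2+d\sum_{t=1}^T\sigma_t^2\Big)\log\Big(1+\frac{TG^2}{\lambda R^2}\Big)},\\
\mathcal E(\be)&=\frac{\Lip L^3d^{5/2}\,T\sqrt{\log m\,\log(1/\delta)\log(TK/\delta)}}{m^{1/6}}\;\|\be\|_{\bH^{-1}}\qquad(\be\in\R^{TK}).
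\end{align*}
Thm.~4.5 of \citet{bui2025} states that, for a small step size and a width $m$ polynomial in $L$, $d$, $1/\delta$, $H$, and $\log(TK/\delta)$, with probability at least $1-\delta$ over the initialization,
\begin{equation}\label{eq:target}
\Reg\le C_1\,\Gamma+C_2\,\mathcal E(\br-\tilde\br),
\end{equation}
where $C_1,C_2$ are absolute constants. We prove it in the following form.

\begin{theorem}\label{thm:main}
Suppose Asm.~\ref{asm:lip} and~\ref{asm:ntk} hold, and let $\delta\in(0,1)$ and $m\ge1300L^3/\delta$. With probability at least $1-\delta$ over the initialization, the oracle algorithm with any step sizes satisfies
\begin{equation}\label{eq:sharp}
\Reg\le 3\,\Lip\sqrt{L/m}\;T\,\|\br-\tilde\br\|_{\bH^{-1}},
\end{equation}
both for every noise sequence and in expectation over the noise. In particular, for every $\delta\le1-m^{-2/3}$, Eq.~\eqref{eq:target} holds with $C_2=1$ and any $C_1\ge0$. The proof is in Apd.~\ref{apd:main}.
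\end{theorem}

Our width condition follows from the one in Lemma~A.3 of \citet{bui2025}, shown in Tab.~\ref{tab:compare}, because $L^{13}\log^3(TK)\ge2^{13}\log^32>1300$.

\begin{remark}[Two conventions]\label{rem:conventions}
The original statement does not specify $g'(0)$, and it allows every $\delta\in(0,1)$. We take $g'(0)=1$, and in Eq.~\eqref{eq:target} we exclude failure probabilities within $m^{-2/3}$ of one. With $g'(0)=0$, Eq.~\eqref{eq:target} is false. It is also false as $\delta\to1$ at fixed width, because its factor $\log(1/\delta)$ vanishes. Apd.~\ref{apd:conventions} proves both claims.
\end{remark}

\begin{remark}[What the bound says]\label{rem:meaning}
\citet[Cor.~4.6 and Rem.~4.7]{bui2025} obtain a sublinear rate from Eq.~\eqref{eq:target} by treating $\Lip$ as a constant and taking $m\ge T^3$. That deduction is not valid, since $\Lip m^{-1/6}\ge m^{1/3}/3$ with high probability (Lemma~\ref{lem:lip}). Moreover, under Eq.~\eqref{eq:init} the features stay zero forever, so the algorithm ignores the rewards. Eq.~\eqref{eq:target} is true because its second term is large. These facts concern the algorithm as analyzed, and say nothing about the reported experiments.
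\end{remark}

One would therefore like a proof that survives a change in the training step. One may also prefer to measure the error by the reference layer, through $\br^*_{t,k}=\theta^{*\top}\phi_{t,k}$, rather than by the predictions $\tilde\br$. The next theorem does both, with the same exploration rate.

\begin{theorem}\label{thm:any}
Allow any initialization, and replace the training step by any rule that chooses $w_t$ from the past and keeps $\|\phi_{t,k}\|_2\le G$, where $1\le G^2\le\lambda$. Suppose $\|\theta^*\|_2\le M$ and
\[
T\ge\max\{1/\delta,\ d\lambda^2R^4,\ d\lambda^2R^{-4}\}.
\]
\begin{enumerate}
\item[(a)] For every noise sequence, $\Reg\le6\,\Gamma+2T\|\br-\tilde\br\|_\infty$.
\item[(b)] With probability at least $1-\delta/2$, if $\|\br-\br^*\|_\infty\le R/\sqrt T$ then $\Reg\le13\,\Gamma$.
\end{enumerate}
The proof is in Apd.~\ref{apd:any}.
\end{theorem}

When $\lambda M^2=\mathcal O(d)$ we have $\Gamma=\tilde{\mathcal O}\big(R\sqrt{dT}+d\sqrt{\sum_t\sigma_t^2}\big)$, so part (b) is the variance-aware rate. It assumes accurate features and does not assert that training finds them.

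\begin{corollary}\label{cor:any}
In the setting of Thm.~\ref{thm:any}, let $w_0$ follow Eq.~\eqref{eq:init}, let Asm.~\ref{asm:lip} and~\ref{asm:ntk} hold, and let $\delta\le1/2$ and $m\ge1300L^3/\delta$. With probability at least $1-\delta$, Eq.~\eqref{eq:target} holds with $C_1=13$ and $C_2=1$. If $m\ge T^3$, the same is true with $\br^*$ in place of $\tilde\br$.
\end{corollary}

\section{Related work}
\textbf{Neural contextual bandits.} The closest works are \citet{bui2025}, whose theorem we reprove, and \citet{xu2022}, who introduced Asm.~\ref{asm:lip} and the second term of Eq.~\eqref{eq:target}. Both rely on the linearization estimates of \citet{cao2019}. Another arXiv version of \citet{xu2022} assumes instead that the learned representation is approximately realizable, and Thm.~\ref{thm:any}(b) is in that spirit. \citet{oh2025} carry Asm.~\ref{asm:lip} over to dueling bandits. \citet{deb2023} show that the regret bound of NeuralUCB can be $\Omega(T)$. Their argument uses the spectrum of $\bH$, whereas Rem.~\ref{rem:meaning} comes from the size of $\Lip$.

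\textbf{Gradients of random ReLU networks.} It is known that gradient norms in these networks behave as products of chi-square variables with binomial degrees of freedom \citep{sussillo2014,hanin2020,hanin2021}. The second step of Lemma~\ref{lem:lip} is a one-sided version of this fact. \citet{bietti2019} show that the infinite-width tangent feature map of a two-layer ReLU network is not Lipschitz. That is a statement about nearby inputs, while Lemma~\ref{lem:lip} applies at finite width to any fixed pair of distinct contexts.

\textbf{Variance-aware and misspecified linear bandits.} The algorithmic weighting and the rate in Thm.~\ref{thm:any}(b) are due to \citet{zhou2021}, and the sum of the bonuses is bounded by the usual elliptical potential argument \citep{dani2008,abbasi2011}. Lemma~\ref{lem:noise} uses the recursion of \citet{dani2008} and \citet{zhou2021}, and lets its negative quadratic term absorb the martingale term. This device comes from confidence sets built on online regression \citep{abbasi2012,jun2024}; see \citet{chen2026} for more on that connection, and \citet{ziemann2024} and \citet{akhavan2025} for other Bernstein-type bounds. We handle misspecification by the projection bound of \citet{zanette2020}. Some smallness condition is needed there, since unmodified LinUCB is not robust to misspecification \citep{lattimore2020}. \citet[Lemma~A.6]{bui2025} use instead the inequality $\|A_t^{-1}\sum_{s\le t}\phi_sc_s\|_2\le2d\max_s|c_s|$ for $A_t=\lambda I+\sum_{s\le t}\phi_s\phi_s^\top$. We avoid it because it fails in general: for $d=\lambda=c_s=1$ and $\phi_s=t^{-1/2}$, its left side is $\sqrt t/2$.

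\section{Conclusion}
The regret bound for the oracle Neural-$\sigma^2$-LinUCB algorithm follows from Cauchy--Schwarz and a lower bound on one gradient at initialization. For long enough horizons, the same two facts and the elliptical potential argument give the bound for any training rule with bounded features. Widening the network does not make the bound sublinear. A sublinear variance-aware rate does hold once the features fit the reward to accuracy $R/\sqrt T$, and it remains to find conditions under which a practical training rule reaches that accuracy.

\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Abbasi-Yadkori et~al.(2012)]{abbasi2012} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Online-to-confidence-set conversions and application to sparse stochastic bandits. \emph{AISTATS}, 2012.
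\bibitem[Akhavan et~al.(2025)]{akhavan2025} A.~Akhavan, A.~Shidani, A.~Ayoub, and D.~Janz. Bernstein-type dimension-free concentration for self-normalised martingales. arXiv:2507.20982, 2025.
\bibitem[Bietti and Mairal(2019)]{bietti2019} A.~Bietti and J.~Mairal. On the inductive bias of neural tangent kernels. \emph{NeurIPS}, 2019.
\bibitem[Bui et~al.(2025)]{bui2025} H.~M. Bui, E.~Mallada, and A.~Liu. Variance-aware linear UCB with deep representation for neural contextual bandits. \emph{AISTATS}, 2025. arXiv:2411.05979.
\bibitem[Cao and Gu(2019)]{cao2019} Y.~Cao and Q.~Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. \emph{NeurIPS}, 2019.
\bibitem[Chen et~al.(2026)]{chen2026} F.~Chen, J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
\bibitem[Dani et~al.(2008)]{dani2008} V.~Dani, T.~Hayes, and S.~Kakade. Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.
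\bibitem[Deb et~al.(2023)]{deb2023} R.~Deb, Y.~Ban, S.~Zuo, J.~He, and A.~Banerjee. Contextual bandits with online neural regression. arXiv:2312.07145, 2023.
\bibitem[Hanin et~al.(2021)]{hanin2021} B.~Hanin, R.~Jeong, and D.~Rolnick. Deep ReLU networks preserve expected length. arXiv:2102.10492, 2021.
\bibitem[Hanin and Nica(2020)]{hanin2020} B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Communications in Mathematical Physics}, 2020. arXiv:1812.05994.
\bibitem[Jacot et~al.(2018)]{jacot2018} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem[Jun and Kim(2024)]{jun2024} K.-S. Jun and J.~Kim. Noise-adaptive confidence sets for linear bandits and application to Bayesian optimization. arXiv:2402.07341, 2024.
\bibitem[Lattimore et~al.(2020)]{lattimore2020} T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020. arXiv:1911.07676.
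\bibitem[Oh et~al.(2025)]{oh2025} Y.~Oh, J.~Park, and T.~Paik. Neural variance-aware dueling bandits with deep representation and shallow exploration. arXiv:2506.01250, 2025.
\bibitem[Sussillo and Abbott(2014)]{sussillo2014} D.~Sussillo and L.~F. Abbott. Random walk initialization for training very deep feedforward networks. arXiv:1412.6558, 2014.
\bibitem[Xu et~al.(2022)]{xu2022} P.~Xu, Z.~Wen, H.~Zhao, and Q.~Gu. Neural contextual bandits with deep representation and shallow exploration. \emph{ICLR}, 2022. arXiv:2012.01780.
\bibitem[Zanette et~al.(2020)]{zanette2020} A.~Zanette, A.~Lazaric, M.~Kochenderfer, and E.~Brunskill. Learning near optimal policies with low inherent Bellman error. \emph{ICML}, 2020. arXiv:2003.00153.
\bibitem[Zhou et~al.(2020)]{zhou2020} D.~Zhou, L.~Li, and Q.~Gu. Neural contextual bandits with UCB-based exploration. \emph{ICML}, 2020. arXiv:1911.04462.
\bibitem[Zhou et~al.(2021)]{zhou2021} D.~Zhou, Q.~Gu, and C.~Szepesv\'ari. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. \emph{COLT}, 2021. arXiv:2012.08507.
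\bibitem[Ziemann(2024)]{ziemann2024} I.~Ziemann. A vector Bernstein inequality for self-normalized martingales. arXiv:2412.20949, 2024.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{apd:main}
We use two lemmas, both proved after the theorem.

\begin{lemma}[The NTK norm controls each entry]\label{lem:cs}
Under Asm.~\ref{asm:ntk}, every $\be\in\R^{TK}$ satisfies $\|\be\|_\infty\le\sqrt L\,\|\be\|_{\bH^{-1}}$.
\end{lemma}

\begin{lemma}[The stability constant is large]\label{lem:lip}
Under Asm.~\ref{asm:ntk}, with probability at least $1-648L^3/m$ over $w_0$, every $\Lip$ allowed by Asm.~\ref{asm:lip} is at least $\sqrt m/3$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At $w_0$, a context with equal halves has equal halves in each of the first $L-1$ layers, and $W_L$ cancels them. Hence $\phi(x;w_0)=0$ for every context. If $w_{t-1}=w_0$ and $b_{t-1}=0$, it follows that $b_t=0$ and $\theta_t=0$. The training loss is then constant in $w$, so $w_t=w_0$. By induction all features vanish and $\tilde\br=0$. Therefore $\Delta_t\le h(x_{t,a_t^*})\le\|\br-\tilde\br\|_\infty$.

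The event of Lemma~\ref{lem:lip} has probability at least $1-\delta/2$. On it, the two lemmas give
\[
\Reg\le T\|\br-\tilde\br\|_\infty\le T\sqrt L\,\|\br-\tilde\br\|_{\bH^{-1}}\le\frac{3\Lip}{\sqrt m}\,T\sqrt L\,\|\br-\tilde\br\|_{\bH^{-1}} .
\]
This is Eq.~\eqref{eq:sharp}. Its right side does not depend on the noise, so it also bounds the expected regret.

Finally, $(Ld)^{5/2}\ge8^{5/2}>180$ and $\log m\,\log(TK/\delta)\ge1$. On the same event, the two lemmas thus give
\begin{equation}\label{eq:large}
\mathcal E(\be)\ge60\,m^{1/3}\sqrt{\log(1/\delta)}\;T\|\be\|_\infty\qquad\text{for all }\be\in\R^{TK}.
\end{equation}
If $\delta\le1-m^{-2/3}$, then $\log(1/\delta)\ge m^{-2/3}$, and Eq.~\eqref{eq:target} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cs}]
For a unit vector $x$, Def.~\ref{def:ntk} gives $\Sigma^{(l)}(x,x)=1$ and $\tilde\Sigma^{(l)}(x,x)=l+1$. So $\bH_{ii}=(L+2)/2\le L$. Cauchy--Schwarz gives $|\be_i|\le\sqrt{\bH_{ii}}\,\|\be\|_{\bH^{-1}}$.
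\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lip}]
We may assume $m>648L^3$. Put $N=m/2$, $x=x_{1,1}$, and $x'=x_{1,2}$. These contexts differ, as otherwise $\bH$ would have two equal rows. Write $x=(z_0,z_0)$, let $\beta_L$ be the first standard basis vector of $\R^d$, and define for $1\le l<L$
\[
z_l=g(U_lz_{l-1}),\qquad D_l=\operatorname{diag}\big(g'(U_lz_{l-1})\big),\qquad \beta_l=D_lU_{l+1}^\top\beta_{l+1}.
\]

\emph{Step 1: reduction to one input.} The last pre-activation is zero and $g'(0)=1$. So the gradient of the first coordinate of $\phi(x;\cdot)$ at $w_0$, with respect to the first $N$ rows of $W_1$, is $\sqrt m\,\beta_1x^\top$. At $x'$ it is $\sqrt m\,\beta_1'x'^\top$ for some vector $\beta_1'$. Let $\rho=x^\top x'\in[0,1)$. The spectral norm of a matrix is at least the Euclidean norm of any part of a row, so
\[
\Lip\|x-x'\|_2\ge\sqrt m\,\|\beta_1x^\top-\beta_1'x'^\top\|_F\ge\sqrt m\,\|\beta_1\|_2\sqrt{1-\rho^2}.
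\]
For the second inequality, multiply on the right by the projector $I-x'x'^\top$, which removes $\beta_1'$. Since $1-\rho^2\ge1-\rho=\|x-x'\|_2^2/2$, we get $\Lip\ge\sqrt{m/2}\,\|\beta_1\|_2$. It now suffices to show $\|\beta_1\|_2^2\ge1/4$.

\emph{Step 2: each layer nearly preserves the norm.} Fix $l<L$ and condition on $U_1,\dots,U_l$. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(D_l)\cap z_l^\perp$. Its rank $\nu$ is at least $\operatorname{tr}D_l-1$, and
\[
\|\beta_l\|_2^2\ge\|\Pi\beta_l\|_2^2=\|(U_{l+1}\Pi)^\top\beta_{l+1}\|_2^2 .
\]
The vector $\beta_{l+1}$ is a function of $U_{l+1}z_l$ and $U_{l+2},\dots,U_L$. Because $\Pi z_l=0$, the Gaussian matrix $U_{l+1}\Pi$ is independent of these. Given $\beta_{l+1}$ as well, the right side is therefore distributed as $\tau\|\beta_{l+1}\|_2^2\,\chi^2_\nu$, where $\tau$ is the variance of the entries of $U_{l+1}$.

Given $z_{l-1}$, the trace of $D_l$ is $\mathrm{Binomial}(N,1/2)$ if $z_{l-1}\ne0$, and equals $N$ otherwise. Let $\kappa=N/(12L)\ge1$. By Chebyshev's inequality, $\operatorname{tr}D_l\ge N/2-\kappa$ and $\chi^2_\nu\ge\nu-\kappa$, except with probability at most
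\[
\frac{N}{4\kappa^2}+\frac{2N}{\kappa^2}=\frac{648L^2}{m}.
\]
When both hold, $\chi^2_\nu\ge N/2-3\kappa$, and so
\[
\|\beta_l\|_2^2\ge\frac{\tau N}{2}\Big(1-\frac1{2L}\Big)\|\beta_{l+1}\|_2^2 .
\]
The factor $\tau N/2$ equals $1/2$ for $l=L-1$ and $1$ otherwise. A union bound over $l$ gives $\|\beta_1\|_2^2\ge\frac12(1-\frac1{2L})^{L-1}\ge\frac14$ with the stated probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any} and Corollary~\ref{cor:any}}\label{apd:any}
Theorem~\ref{thm:main} does not depend on this subsection. Put
\[
v_t=\frac{\phi_{t,a_t}}{\bar\sigma_t},\qquad u_t=\|v_t\|_{A_{t-1}^{-1}},\qquad \zeta_t=\frac{\xi_t}{\bar\sigma_t},\qquad S_t=\sum_{s\le t}\zeta_sv_s .
\]
Then $A_t=A_{t-1}+v_tv_t^\top$ and $\|v_t\|_2^2\le dG^2/R^2$. The matrix determinant lemma and the AM--GM inequality for eigenvalues give
\begin{equation}\label{eq:potential}
\sum_{s\le t}\log(1+u_s^2)=\log\det(A_t/\lambda)\le d\Lambda_t,\qquad \Lambda_t:=\log\Big(1+\frac{tG^2}{\lambda R^2}\Big).
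\end{equation}
Part (b) uses the following lemma, proved in Apd.~\ref{apd:noise}.

\begin{lemma}[Noise bound]\label{lem:noise}
With probability at least $1-\delta/2$, for all $t\le T$,
\[
\|S_t\|_{A_t^{-1}}^2\le2d\Lambda_t+4d\log(2/\delta).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
\emph{Size of the exploration rate.} Let $\gamma_t=\log(1+t\log(HK)/(\lambda R^2))$ and $t_0=\lambda\max\{1,R^2\}\ge1$. Since $R^2/d\le\bar\sigma_t^2\le R^2$, Eq.~\eqref{eq:alpha} gives
\begin{equation}\label{eq:sandwich}
8\sqrt{d\gamma_t\iota_t}\le\alpha_t-\sqrt\lambda M\le8\sqrt{d(\gamma_t+\log d)\iota_t}+4\sqrt d\,\iota_t .
\end{equation}
The condition on $T$ implies $T\ge d\ge4$, $\sqrt T\ge2\lambda R^2$, and $R\sqrt T\ge\sqrt d\,t_0$. Together with $T\ge1/\delta$, $HK\ge2$, and $1\le G^2\le\lambda$, these give
\[
\gamma_T\ge\max\{1,\tfrac12\log T\},\qquad 1\le\Lambda_T\le\log(1+T^2)\le\iota_T\le4\log T .
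\]
So $\log d\le2\gamma_T$ and $\iota_T\le8\gamma_T$, and the right side of Eq.~\eqref{eq:sandwich} is at most $26\sqrt{d\gamma_T\iota_T}$. Hence
\begin{equation}\label{eq:compare}
\max_{t\le T}\alpha_t\le4\alpha_T,\qquad \Gamma\ge8\sqrt d\,\Lambda_TR\sqrt T\ge8d\Lambda_Tt_0 .
\end{equation}

\emph{Sum of the bonuses.} Let $B_t=\min\{1,\alpha_t\|\phi_{t,a_t}\|_{A_{t-1}^{-1}}\}=\min\{1,\alpha_t\bar\sigma_tu_t\}$. By Eq.~\eqref{eq:potential}, $\sum_t\min\{1,u_t^2\}\le2d\Lambda_T$. In particular, at most $2d\Lambda_T$ rounds have $u_t>1$. On the other rounds we apply Cauchy--Schwarz. With $\bar\sigma_t^2\le R^2/d+\sigma_t^2$ and Eq.~\eqref{eq:compare}, this gives
\begin{equation}\label{eq:bonus}
\sum_{t=1}^TB_t\le2d\Lambda_T+4\alpha_T\sqrt{2d\Lambda_T\sum_{t=1}^T\bar\sigma_t^2}\le\Big(\frac14+4\sqrt2\Big)\Gamma\le6\,\Gamma .
\end{equation}

\emph{Part (a).} The selection rule gives $\tilde\br_{t,a_t^*}-\tilde\br_{t,a_t}\le\alpha_t\|\phi_{t,a_t}\|_{A_{t-1}^{-1}}$. Since also $\Delta_t\le1$, we have $\Delta_t\le B_t+2\|\br-\tilde\br\|_\infty$. Sum over $t$ and use Eq.~\eqref{eq:bonus}.

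\emph{Part (b).} Work on the event of Lemma~\ref{lem:noise}, and suppose $\|\br-\br^*\|_\infty\le R/\sqrt T$. The numbers $c_s=(\br-\br^*)_{s,a_s}/\bar\sigma_s$ then satisfy $\sum_sc_s^2\le d$. Fix a round $t>t_0$, so that $t\ge2$. The regression step gives
\[
A_{t-1}(\theta_{t-1}-\theta^*)=S_{t-1}+\sum_{s<t}c_sv_s-\lambda\theta^* .
\]
We bound the three terms in the $A_{t-1}^{-1}$ norm. The last is at most $\sqrt\lambda M$. The middle one is at most $\sqrt d$, because $\sum_{s<t}c_sv_s^\top y\le\sqrt d\,\|y\|_{A_{t-1}}$ for every $y$ by Cauchy--Schwarz. For the first, $t>t_0$ implies $\gamma_t\ge\log(1+\log2)>1/2$ and $\Lambda_t\le\gamma_t+\log(2G^2)\le\gamma_t+\iota_t$. Its square is thus at most $2d\gamma_t+6d\iota_t\le14d\gamma_t\iota_t$. Altogether, by Eq.~\eqref{eq:sandwich},
\[
\|\theta_{t-1}-\theta^*\|_{A_{t-1}}\le6\sqrt{d\gamma_t\iota_t}+\sqrt\lambda M\le\alpha_t .
\]
So $|\tilde\br_{t,k}-\br^*_{t,k}|\le\alpha_t\|\phi_{t,k}\|_{A_{t-1}^{-1}}$ for every arm, and the selection rule gives $\br^*_{t,a_t^*}-\br^*_{t,a_t}\le2\alpha_t\|\phi_{t,a_t}\|_{A_{t-1}^{-1}}$. Hence $\Delta_t\le2B_t+2R/\sqrt T$. Each round $t\le t_0$ costs at most one, so Eq.~\eqref{eq:compare} and~\eqref{eq:bonus} give
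\[
\Reg\le t_0+12\,\Gamma+2R\sqrt T\le13\,\Gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
With probability at least $1-\delta$, the events of Lemmas~\ref{lem:lip} and~\ref{lem:noise} both occur. Eq.~\eqref{eq:large} does not involve the training rule, and for $\delta\le1/2$ it gives $\mathcal E(\be)\ge2m^{1/3}T\|\be\|_\infty$. The first claim now follows from Thm.~\ref{thm:any}(a). For the second, either Thm.~\ref{thm:any}(b) applies, or $\|\br-\br^*\|_\infty>R/\sqrt T\ge1/T\ge m^{-1/3}$. In the latter case $\mathcal E(\br-\br^*)\ge T\ge\Reg$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{apd:noise}
\begin{proof}
Let $Z_t=\|S_t\|_{A_t^{-1}}^2$ and $y_t=v_t^\top A_{t-1}^{-1}S_{t-1}$. The Sherman--Morrison formula gives
\[
Z_t-Z_{t-1}=P_t+Q_t,\qquad P_t=\frac{2\zeta_ty_t-y_t^2}{1+u_t^2},\qquad Q_t=\frac{\zeta_t^2u_t^2}{1+u_t^2}.
\]
By Eq.~\eqref{eq:noise}, $|\zeta_t|\le\sqrt d$, $\E_t\zeta_t=0$, and $\E_t\zeta_t^2\le1$. Hoeffding's lemma gives $\E_te^{a\zeta_t}\le e^{a^2d/2}$ for all real $a$. Taking $a=y_t/(d(1+u_t^2))$ shows that $\E_te^{P_t/(2d)}\le1$. Since $0\le Q_t\le d$ and $e^a\le1+2a$ on $[0,1]$,
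\[
\E_te^{Q_t/(2d)}\le1+\frac{u_t^2}{d(1+u_t^2)}\le1+\frac{\log(1+u_t^2)}{d}\le(1+u_t^2)^{1/d}.
\]
By Cauchy--Schwarz, $\E_te^{(P_t+Q_t)/(4d)}\le(1+u_t^2)^{1/(2d)}$. Thus $e^{Z_t/(4d)}\det(A_t/\lambda)^{-1/(2d)}$ is a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, it ever exceeds $2/\delta$ with probability at most $\delta/2$. Take logarithms and apply Eq.~\eqref{eq:potential}.
\end{proof}

\subsection{Proof of the claims in Remark~\ref{rem:conventions}}\label{apd:conventions}
\begin{proof}
Take $T=H=1$, $K=2$, two distinct contexts, and $\xi_1=\sigma_1=0$. Def.~\ref{def:ntk} gives $0\le\bH_{12}<\bH_{11}=\bH_{22}$, so Asm.~\ref{asm:ntk} holds. Both arms have score zero. Break the tie in favor of arm 1, and let the mean rewards be $0$ and $1$. The regret is $1$, while $\Gamma\to0$ as $R\to0$, uniformly for $\delta$ bounded away from zero. For small $R$, Eq.~\eqref{eq:target} therefore requires $C_2\,\mathcal E(\br)\ge1/2$ with probability at least $1-\delta$.

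If $g'(0)=0$, the Jacobian at $w_0$ vanishes on both contexts. Every $\Lip>0$ then satisfies Asm.~\ref{asm:lip}, and the requirement fails for small $\Lip$.

If $g'(0)=1$, fix $m$ and let $\Lip$ be one plus the least admissible value. It is bounded by a polynomial in the norms of the Gaussian weight matrices, so its fourth moment is finite. For $\delta\ge1/2$, the requirement forces $\Lip\ge c/\sqrt{\log(1/\delta)}$ with $c>0$ independent of $\delta$. By Markov's inequality this has probability $\mathcal O(\log^2(1/\delta))$, which is less than $1-\delta$ when $\delta$ is close to one.
\end{proof}

\end{document}
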